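# On varying shifts in the circulant and skew-circulant splitting iteration for Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether varying the shift accelerates the circulant and skew-circulant splitting (CSCS) iteration for $AX+XB=C$ with Toeplitz $A$ and $B$. Suppose that the eigenvalues of the splitting factors lie in a sector and are comparable to nondecreasing, doubling functions of the frequency, and that the orders of $A$ and $B$ exceed a constant. Then shifts that run down a suitable geometric sequence and back up halve the energy norm of the error in $O(\log\kappa)$ iterations, where $\kappa$ measures the spread of the eigenvalues. This covers convection-diffusion with bounded velocities, higher-order operators and dense fractional operators. For the Poisson equation on an $n\times n$ grid, the resulting $O(\log n)$ count is optimal among positive shifts, whereas every fixed shift needs order $n$ iterations. Without the doubling condition, we give equations with positive definite factors on which no sequence of $k$ positive shifts improves the known $k$-step bound for a fixed shift by more than a factor of 4. The constants in the upper bound are not explicit.

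## 1. Introduction

Consider the Sylvester equation
$$AX+XB=C, \tag{1.1}$$
where $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{m\times m}$ are Toeplitz matrices. Each of them is the sum of a circulant and a skew-circulant matrix. Ng [10] used this splitting to solve Toeplitz systems, and Liu, Zhang, Ferreira and Zhang [5] extended the method to (1.1). One CSCS iteration costs a few fast Fourier transforms (FFTs).

The analyses in [5, 10], and the two-parameter variant in [1], keep the shifts fixed. For the convection-diffusion equation, the experiments in [5] take 42, 84, 168, 342 and 700 iterations as the mesh width is repeatedly halved. The classical alternating direction implicit (ADI) method behaves similarly with one shift, but a cycle of shifts makes its iteration count logarithmic [11]. Can the same be done for CSCS?

The classical argument needs commuting splitting matrices [3]. Without commutativity, Pearcy [12] proved convergence for sufficiently long monotone cycles. Widlund [14, 15] obtained rapid convergence for certain splittings of second-order operators by coordinate direction. Lorenz and Tran-Dinh [6] proved convergence of the related Douglas–Rachford method when the step sizes have summable increments and a positive limit. We know of no result that gives acceleration for CSCS. Its splitting is of a different kind, since both parts discretize the whole operator, one with periodic and the other with antiperiodic boundary conditions. The parts may also be dense and non-Hermitian.

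In this paper we show that the answer depends on how the eigenvalues vary with the frequency. If they are sectorial and follow a nondecreasing doubling profile, a logarithmic number of iterations suffices (Theorem 4.4). For the Poisson equation this count is optimal, and it reduces the work on an $n\times n$ grid from order $n^3\log n$ to order $n^2\log^2n$ (Theorem 5.2). If the profile may jump, the fixed shift of [5] is essentially unbeatable in the worst case (Theorem 5.3). These are results about the CSCS iteration. Other nearly linear solvers exist for some of the same equations, for example [8].

Section 2 constructs a basis that approximately diagonalizes both splitting matrices. Section 3 describes the iteration and Section 4 proves its convergence. Section 5 contains examples and lower bounds, and the appendix proves one technical lemma.

## 2. Basic definitions and preliminary results

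The norm $\|\cdot\|$ is Euclidean or spectral, $|H|=(H^*H)^{1/2}$, and a scalar added to a matrix stands for a multiple of $I$.

Write $A=(a_{j-k})=C_A+S_A$, where $C_A$ is circulant, $S_A$ is skew-circulant and both have diagonal $a_0/2$. Put
$$f_A(\theta)=\sum_{|k|<n}a_ke^{-ik\theta}.$$
For $\theta=\pi j/n$, the vector $(e^{ik\theta})_{k=0}^{n-1}$ is an eigenvector of $C_A$ if $j$ is even and of $S_A$ if $j$ is odd. The eigenvalue is $f_A(\theta)/2$.

Equation (1.1) is a linear system with matrix $T=H+V$, where
$$H=I_m\otimes C_A+C_B^T\otimes I_n,\qquad V=I_m\otimes S_A+S_B^T\otimes I_n.$$
These matrices are normal. Their unit eigenvectors $v_\xi$ are indexed by $\xi=(\pi j/n,\pi k/m)\in(-\pi,\pi]^2$, with $j,k$ both even for $H$ and both odd for $V$. The eigenvalues are $F(\xi)=\frac12(f_A(\xi_1)+f_B(-\xi_2))$.

**Definition 2.1.** Let $K\ge2$. The matrix $A$ is *$K$-regular* if there is a nondecreasing *profile* $w_A:[0,\infty)\to[0,\infty)$ that is doubling,
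$$w_A(2\theta)\le Kw_A(\theta)\qquad(\theta\ge0),$$
and satisfies, for all $\theta\in(\pi/n)\mathbb Z\cap[-\pi,\pi]$,
$$K^{-1}w_A(|\theta|)\le\operatorname{Re}f_A(\theta),\qquad |f_A(\theta)|\le K\min\{\operatorname{Re}f_A(\theta),\ w_A(|\theta|+1/n)\}.$$

Through Section 4 and in the appendix, $A$ and $B$ are $K$-regular and not both profiles vanish. We scale (1.1) so that $w_A(\pi)+w_B(\pi)=1$, and set
$$\mu=w_A(1/n)+w_B(1/m),\quad \kappa=1/\mu,\quad w(\xi)=w_A(|\xi_1|)+w_B(|\xi_2|),\quad \Lambda=w+\mu .$$
The constants in $\lesssim$ and $\asymp$ depend only on $K$. Thus
$$w\lesssim|F|\lesssim\operatorname{Re}F,\qquad \mu+|F|\asymp\Lambda,\qquad \mu\le\Lambda\le2. \tag{2.1}$$

A function $\omega:(0,\infty)\to(0,\infty)$ is *admissible* if $\omega(x)/\omega(x')\le\max(x/x',x'/x)$ for all $x,x'$. Examples are $1$, $x$, $1/x$ and
$$t(x)=\frac{x}{(1+x)^2}\asymp\min(x,1/x),$$
as well as $t^{1/2}$. For a nonnegative function $g$ of $\xi$, put
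$$\|y\|_g^2=\tfrac12\sum_\xi g(\xi)^2|\langle y,v_\xi\rangle|^2,$$
where the sum runs over both eigenbases.

The first lemma separates low from high frequencies in the two bases simultaneously. It is proved in Appendix A.

**Lemma 2.2.** *There is $n_0=n_0(K)$ such that the following hold for $m,n\ge n_0$ and $y\in\mathbb C^{mn}$.*

*(i) For each $\lambda>0$ there is a decomposition $y=y_0+y_1$ with*
$$\|y_0\|_{(\Lambda/\lambda)^2}+\|y_1\|_{(\lambda/\Lambda)^2}\lesssim\|y\|_{t(\Lambda/\lambda)^2}.$$

*(ii) $\|y\|_{(\mu/\Lambda)^2}\lesssim\|y\|_{t(w/\mu)^2}$.*

From now on $m,n\ge n_0$. The next proof uses Peetre's $K$-functional method [2].

**Lemma 2.3.** *There are an invertible $\Phi$ and $L=\operatorname{diag}(\lambda_i)$, with $\mu\le\lambda_i\le2$, such that for all vectors $c$, all admissible $\omega$ and all $\gamma\ge\mu$,*
$$\|\omega(L)c\|\asymp\|\omega(\mu+|H|)\Phi c\|+\|\omega(\mu+|V|)\Phi c\|, \tag{2.2}$$
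$$\|t(L/\gamma)^{1/2}c\|\lesssim\|t(|H|/\gamma)^{1/2}\Phi c\|+\|t(|V|/\gamma)^{1/2}\Phi c\|. \tag{2.3}$$

*Proof.* Diagonalize the positive definite forms $\|\cdot\|^2_{\Lambda^2}$ and $\|\cdot\|^2_{\Lambda^{-2}}$ simultaneously. After scaling the basis vectors, we have
$$\|\Phi c\|_{\Lambda^{\pm2}}^2=\sum_i\lambda_i^{\pm4}|c_i|^2 .$$
The quotient of the two forms shows that $\mu\le\lambda_i\le2$.

Let $y=\Phi c$. The minimum of $\|y_0\|^2_{(\Lambda/\lambda)^2}+\|y_1\|^2_{(\lambda/\Lambda)^2}$ over $y=y_0+y_1$ equals
$$\sum_i\frac{|c_i|^2}{(\lambda_i/\lambda)^4+(\lambda/\lambda_i)^4}\asymp\|t(L/\lambda)^2c\|^2 .$$
By Lemma 2.2(i) and the triangle inequality, it is also comparable to $\|y\|^2_{t(\Lambda/\lambda)^2}$. Integrate both expressions against $\omega(\lambda)^2d\lambda/\lambda$. Since
$$\int_0^\infty t(x/\lambda)^4\omega(\lambda)^2\,\frac{d\lambda}{\lambda}\asymp\omega(x)^2,$$
we get $\|\omega(L)c\|\asymp\|y\|_{\omega(\Lambda)}$. With (2.1), this gives (2.2).

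Considering $w\ge\mu$ and $w<\mu$ separately gives
$$t(\Lambda/\gamma)\lesssim t(w/\gamma)+(\mu/\gamma)(\mu/\Lambda)^4 .$$
Apply Lemma 2.2(ii) to the last term, and use $(\mu/\gamma)\,t(w/\mu)^4\le t(w/\gamma)$. This yields $\|y\|_{t(\Lambda/\gamma)^{1/2}}\lesssim\|y\|_{t(w/\gamma)^{1/2}}$. Finally, $t(w/\gamma)\lesssim t(|F|/\gamma)$ by (2.1), which proves (2.3). ∎

Taking $\omega=1$ shows that $\|\Phi\|+\|\Phi^{-1}\|\lesssim1$. The basis $\Phi$ is used only in the analysis.

## 3. CSCS iteration with varying shifts

One CSCS step with shift $\gamma>0$ is the step of [5] with $\alpha=\beta=\gamma/2$:
$$\begin{aligned}
\gamma X'+C_AX'+X'C_B&=\gamma X-S_AX-XS_B+C,\\
\gamma X''+S_AX''+X''S_B&=\gamma X'-C_AX'-X'C_B+C.
\end{aligned} \tag{3.1}$$
It takes $X$ to $X''$ in $O(mn\log mn)$ operations.

**Cyclic CSCS iteration method.** *Given $q\ge2$ and a positive integer $p$, let $J=\lfloor\log_q\kappa\rfloor$ and $\gamma_j=q^{-j}$. One cycle performs $p$ steps (3.1) with each of the shifts*
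$$\gamma_0,\gamma_1,\dots,\gamma_J,\ \gamma_J,\dots,\gamma_1,\gamma_0,$$
*in this order. Repeat the cycle until convergence.*

Put
$$U_H=(\gamma-H)(\gamma+H)^{-1},\qquad U_V=(\gamma-V)(\gamma+V)^{-1},\qquad W=U_HU_V .$$
These three matrices are contractions. A step multiplies the vectorized error by $M_\gamma$, where
$$M_\gamma=(\gamma+V)^{-1}W(\gamma+V),\qquad I-W=2\gamma(\gamma+H)^{-1}T(\gamma+V)^{-1}. \tag{3.2}$$
A cycle multiplies it by
$$\mathcal E=M_{\gamma_0}^p\cdots M_{\gamma_J}^p\,D,\qquad D=M_{\gamma_J}^p\cdots M_{\gamma_0}^p .$$
We measure errors in the energy norm $\|e\|_T=(\operatorname{Re}\langle Te,e\rangle)^{1/2}$. It is a norm by (2.1) and (2.3).

## 4. Convergence results

The usual norm $\|(\gamma+V)e\|$ can lose a factor of order $\kappa$ over a cycle, because the shift changes. We use instead the coordinates
$$\Psi_\gamma=L^{1/2}(\gamma+L)^{-1}\Phi^{-1}(\gamma+V)=\gamma^{-1/2}\,t(L/\gamma)^{1/2}\,\Phi^{-1}(\gamma+V).$$
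Also write $\|X\|_{(\sigma)}=\|L^\sigma XL^{-\sigma}\|$.

The first lemma treats a single shift. Its proof combines the contour integral for Ritt operators [9] with the conjugation argument for inverses of localized matrices [4].

**Lemma 4.1.** *There is $\varepsilon=\varepsilon(K)\in(0,1/8]$ with the following property. Let $\gamma\ge\mu$, $p\ge1$, $t=t(L/\gamma)$ and $Y=\Psi_\gamma M_\gamma^p\Psi_\gamma^{-1}$. Then*
$$\|Y\|_{(\sigma)}\lesssim1\quad(|\sigma|\le2\varepsilon),\qquad \|Yt^{1/2}\|\lesssim p^{-1/2},\qquad \|t^{-1/2}(Y-I)t^{-1/2}\|\lesssim p .$$

*Proof.* By (3.2), $Y=t^{1/2}\Phi^{-1}W^p\Phi\,t^{-1/2}$.

*Step 1: off-diagonal decay.* Call $c$ *low* if it is supported where $\lambda_i\le\gamma$, and *high* if it is supported where $\lambda_i>\gamma$. Let $U$ be $U_H$, $U_V$ or one of their adjoints. By (2.2) with $\omega(x)=x^{\pm1}$,
$$\|(I-U)\Phi c\|\lesssim\|tc\|\ \ (c\text{ low}),\qquad \|(I+U)\Phi c\|\lesssim\|tc\|\ \ (c\text{ high}). \tag{4.1}$$
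We have $I-W=(I-U_H)+U_H(I-U_V)=(I+U_H)-U_H(I+U_V)$, and similarly for $W^*$. Therefore, for every $c$,
$$\|(I-W)\Phi c\|+\|(I-W^*)\Phi c\|\lesssim\|tc\|. \tag{4.2}$$
Summing over $p$ steps proves the third assertion.

Divide the indices into blocks $2^{j-1}<\lambda_i/\gamma\le2^j$, $j\in\mathbb Z$. On block $j$ we have $t\asymp2^{-|j|}$. Put $G=\Phi^*\Phi$ and $N=\Phi^*(I-W)\Phi$.

The $(j,k)$ blocks of $G$ and of $\Phi^*U\Phi$ have norm $\lesssim2^{-|j-k|}$. To see this, insert $\mu+|H|$ and its inverse, or $\mu+|V|$ and its inverse, and use (2.2).

By (4.2), the $(j,k)$ block of $N$ has norm $\lesssim\min(2^{-|j|},2^{-|k|})$. If exactly one of $j,k$ is positive, then (4.1) and the identities
$$I-W=(I+U_H)(I-U_V)+U_V-U_H=(I-U_H)(I+U_V)+U_H-U_V$$
improve this to $2^{-|j|-|k|}=2^{-|j-k|}$. In all cases,
$$\text{the $(j,k)$ blocks of $G$ and of $t^{-1/2}Nt^{-1/2}$ have norm}\ \lesssim2^{-|j-k|/2}. \tag{4.3}$$

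*Step 2: the numerical range.* Let $y=\Phi c$ be a unit vector and $z=\langle Wy,y\rangle$. By (2.1),
$$1-\Big|\frac{\gamma-F}{\gamma+F}\Big|^2=\frac{4\gamma\operatorname{Re}F}{|\gamma+F|^2}\gtrsim t(|F|/\gamma).$$
Hence (2.3) and (4.3) give
$$1-|z|\ge\tfrac12(1-\|U_Vy\|^2)+\tfrac12(1-\|U_H^*y\|^2)\gtrsim\|t^{1/2}c\|^2\gtrsim|1-z|. \tag{4.4}$$
Thus $|1-z|\le K_1(1-|z|)$, with $K_1=K_1(K)\ge1$.

The convex set $\mathcal D=\{\zeta:|1-\zeta|\le3K_1(1-|\zeta|)\}$ contains the disc with centre $z$ and radius $|1-z|/(2K_1)$. Let $\Gamma$ be the boundary of $\mathcal D\cup\{|\zeta-1|\le1/p\}$. For $\zeta\in\Gamma$ we then have
$$|\zeta-z|\gtrsim|1-\zeta|+|1-z|. \tag{4.5}$$
On the small circle $|\zeta|^p\le e$, and on $\partial\mathcal D$ we have $|\zeta|^p\le\exp(-p|1-\zeta|/(3K_1))$. It follows that
$$\int_\Gamma|\zeta|^p\frac{|d\zeta|}{|1-\zeta|}\lesssim1,\qquad\int_\Gamma|\zeta|^p|d\zeta|\lesssim\frac1p. \tag{4.6}$$

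*Step 3: the resolvent.* For $\zeta\in\Gamma$ put $r=|1-\zeta|$ and
$$Z=(t+r)^{-1/2}\big(N+(\zeta-1)G\big)(t+r)^{-1/2}.$$
By (4.4) and (4.5), $|\langle Zc,c\rangle|\gtrsim\|c\|^2$, so $\|Z^{-1}\|\lesssim1$.

The blocks of $Z$ satisfy the bound in (4.3). For $|\sigma|\le1/4$, the blocks of $L^\sigma ZL^{-\sigma}-Z$ therefore have norm
$$\lesssim|\sigma|(1+|j-k|)\,2^{-|j-k|/4}.$$
The Schur test gives $\|L^\sigma ZL^{-\sigma}-Z\|\lesssim|\sigma|$. A Neumann series then gives $\|Z^{-1}\|_{(\sigma)}\lesssim1$ for $|\sigma|\le2\varepsilon$, if $\varepsilon$ is small enough.

Let $S=t^{1/2}(t+r)^{-1/2}$, a diagonal contraction. Since $(\zeta-1)(\zeta-W)^{-1}=I-(\zeta-W)^{-1}(I-W)$, we obtain
$$t^{1/2}\Phi^{-1}(\zeta-W)^{-1}\Phi\,t^{-1/2}=\frac{I-SZ^{-1}S\,\big(t^{-1/2}Nt^{-1/2}\big)}{\zeta-1}.$$
The numerator is bounded in $\|\cdot\|_{(\sigma)}$. Cauchy's formula for $W^p$ and (4.6) prove the first assertion.

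By (4.5), $\|(\zeta-W)^{-1}\|\lesssim1/r$. Hence $\|(I-W)W^p\|\lesssim1/p$, again by (4.6). If $W^p\Phi c=\Phi c'$, then (4.4) yields
$$\|Yt^{1/2}c\|^2=\|t^{1/2}c'\|^2\lesssim|\langle(I-W)W^p\Phi c,W^p\Phi c\rangle|\lesssim\|c\|^2/p .$$
This is the second assertion. ∎

Next we include the change of shift. Put $t_j=t(L/\gamma_j)$ and
$$R_0=\Psi_{\gamma_0}M_{\gamma_0}^p\Psi_{\gamma_0}^{-1},\qquad R_j=\Psi_{\gamma_j}M_{\gamma_j}^p\Psi_{\gamma_{j-1}}^{-1}\quad(1\le j\le J).$$

**Lemma 4.2.** *There is $C_0=C_0(K)\ge2$, independent of $q$, such that for $p\ge q^4$ and every $j$:*

*(a) $\|R_j\|_{(\sigma)}\le C_0$ for $|\sigma|\le\varepsilon$;*

*(b) $\|R_jt_j^{1/2}\|\le C_0p^{-1/4}$;*

*(c) $\|t_j^{-1/2}(R_j-I)t_j^{-1/2}\|\le C_0p^2$.*

*Proof.* The case $j=0$ is Lemma 4.1. For $j\ge1$ write $\gamma=\gamma_j$, $\gamma'=q\gamma$, $t=t_j$ and $t'=t_{j-1}$. Then $R_j=Y(I+\Delta)$, where $\Delta=\Psi_\gamma\Psi_{\gamma'}^{-1}-I$.

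If $c=\Phi^{-1}(\gamma'+V)e$, direct subtraction gives
$$(\Psi_\gamma-\Psi_{\gamma'})e=(\gamma'-\gamma)\gamma^{-1/2}t^{1/2}\big[(\gamma'+L)^{-1}-\Phi^{-1}(\gamma'+V)^{-1}\Phi\big]c .$$
At the shift $\gamma'$ we have $2\gamma'(\gamma'+V)^{-1}=I+U_V$. Splitting $c$ into its low and high parts and using (4.1), we see that the bracket applied to $c$ has norm $\lesssim\|t'c\|/\gamma'$. Since $t'\le qt$,
$$\|t^{-1/2}\Delta\Psi_{\gamma'}e\|\lesssim\gamma^{-1/2}\|t'c\|=q^{1/2}\|t'^{1/2}\Psi_{\gamma'}e\|\le q\|t^{1/2}\Psi_{\gamma'}e\| .$$
Thus $\|t^{-1/2}\Delta t^{-1/2}\|\lesssim q$. Together with Lemma 4.1, this gives (b) and (c).

For (a), let $x=L/\gamma$, and note that $\|x^\sigma t^{1/2}\|\le1$ for $|\sigma|\le1/2$. For $|\sigma|\le\varepsilon$, Lemma 4.1 gives
$$\|x^\sigma Yt^{1/2}c\|^2\le\|Yt^{1/2}c\|\,\|x^{2\sigma}Yt^{1/2}c\|\lesssim p^{-1/2}\|c\|^2 .$$
Therefore $\|Y\Delta\|_{(\sigma)}\lesssim qp^{-1/4}\le1$. ∎

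Part (a) still allows a loss of $C_0$ at each level. Part (c) shows that levels far from a given frequency barely act on it, so these losses do not accumulate.

**Lemma 4.3.** *If $q\ge C_0^{200/\varepsilon}$ and $p\ge q^4$, then $\|R_J\cdots R_0\|\lesssim qp^{-\varepsilon/8}$.*

*Proof.* For $1\le i\le J$, let $E_i$ be the spectral projection of $L$ for $(q^{-i-1},q^{-i}]$. Let $E_0$ be the one for $(q^{-1},q]$. Then
$$\sum_iE_i=I,\qquad\|t_j^{1/2}E_i\|\le q^{(1-|i-j|)/2}.$$

Fix $i,k$ and put $d=|i-k|$. Let $Z_h$ be the ordered product of those $R_j$ with
$$\min(i,k)-h\le j\le\max(i,k)+h .$$
It has at most $d+2h+1$ factors, and equals the full product for large $h$. Using (a) with the appropriate sign of $\sigma=\pm\varepsilon$, we get
$$\|E_kZ_hE_i\|\le C_0^{d+2h+1}q^{\varepsilon(2-d)}. \tag{4.7}$$

For a second bound, write $Z_h=Z''R_iZ'$. Hölder's inequality applied to $R_i^*$, with (a) and (b), gives $\|R_it_i^\varepsilon\|\le C_0p^{-\varepsilon/2}$. Also $t(x)^{-\varepsilon}\le2(x^\varepsilon+x^{-\varepsilon})$, so (a) controls $t_i^{-\varepsilon}Z'E_i$. We obtain
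$$\|E_kZ_hE_i\|\le4C_0^{d+2h+1}q^\varepsilon p^{-\varepsilon/2}. \tag{4.8}$$

Take $h_1=d+\lceil12\log_qp\rceil$. Since $C_0\le q^{\varepsilon/200}$, we have $C_0^{d+2h_1}\lesssim q^{\varepsilon d/4}p^{\varepsilon/8}$. The geometric mean of (4.7) and (4.8) is therefore bounded as
$$\|E_kZ_{h_1}E_i\|\lesssim qp^{-\varepsilon/8}q^{-\varepsilon d/4}. \tag{4.9}$$

Now write $Z_{h+1}=R_+Z_hR_-$. Each of $R_\pm$ is either $I$ or some $R_j$ with $j$ at distance at least $h+1$ from both $i$ and $k$. We have
$$Z_{h+1}-Z_h=(R_+-I)Z_hR_-+Z_h(R_--I).$$
For $h\ge d$, parts (a) and (c) give
$$\|E_k(Z_{h+1}-Z_h)E_i\|\lesssim C_0^{d+2h}p^2q^{-h/2}\le p^2q^{-h/4}.$$
The sum over $h\ge h_1$ is $\lesssim p^{-1}q^{-d/4}$. Hence (4.9) also holds for the full product. Since $q^{\varepsilon/4}\ge2$, the Schur test completes the proof. ∎

**Theorem 4.4.** *For every $K\ge2$ there are $n_0,q_0,C_1$ and $\delta>0$ with the following property. Let $A$ and $B$ be $K$-regular, of orders at least $n_0$, and scaled as in Section 2. If $q\ge q_0$ and $p\ge q^4$, then one cycle satisfies*
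$$\|\mathcal E\|_T\le C_1q^2p^{-\delta}.$$

*Proof.* We first treat the downward half. Recall that $\gamma_0=1$, $\|V\|\lesssim1$ and $t(x)\le\min(1,x)$. By (2.3) and (2.1),
$$\|\Psi_{\gamma_0}e\|\lesssim\||H|^{1/2}e\|+\||V|^{1/2}e\|+\|Ve\|\lesssim\|e\|_T .$$
Since $\Psi_{\gamma_J}D=R_J\cdots R_0\Psi_{\gamma_0}$, Lemma 4.3 gives
$$\|\Psi_{\gamma_J}De\|\lesssim qp^{-\varepsilon/8}\|e\|_T. \tag{4.10}$$

The upward half is handled by duality. Let primes denote the objects formed from the pair $(V^*,H^*)$ in place of $(H,V)$. This pair satisfies (2.2) and (2.3) with the same $\Phi$ and $L$. Its eigenvalues lie in the same sector and it has the same energy norm. Thus (4.10) also holds for $\Psi'_{\gamma_J}D'$.

By (3.2), $TM_\gamma=(M'_\gamma)^*T$. Consequently
$$\langle T\mathcal Ee,e'\rangle=\langle TDe,D'e'\rangle .$$
For any $u,u'$ and $\gamma\ge\mu$, equations (3.2) and (4.3) give
$$|\langle Tu,u'\rangle|=\frac1{2\gamma}\big|\langle(I-W)(\gamma+V)u,(\gamma+H^*)u'\rangle\big|\lesssim\|\Psi_\gamma u\|\,\|\Psi'_\gamma u'\| .$$
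With $\gamma=\gamma_J$, we conclude that
$$|\langle T\mathcal Ee,e'\rangle|\lesssim q^2p^{-\varepsilon/4}\|e\|_T\|e'\|_T .$$
Take $e'=\mathcal Ee$ and $\delta=\varepsilon/4$. ∎

**Corollary 4.5.** *Under the same hypotheses on $A$ and $B$, one can choose $q$ and $p$, depending only on $K$, so that the energy norm of the error is reduced by any factor $\mathrm{tol}\le1/2$ in*
$$O\big(\log(2\kappa)\log(1/\mathrm{tol})\big)$$
*iterations. The total work is $O(mn\log^2(mn)\log(1/\mathrm{tol}))$.*

*Proof.* Fix $q=q_0$ and choose $p$ so that $\|\mathcal E\|_T\le1/2$. A cycle has $2p(J+1)$ steps. The doubling condition gives $\kappa\lesssim(mn)^{\log_2K}$. ∎

## 5. Examples and lower bounds

**Example 5.1.** The following matrices are $K$-regular with $K$ independent of $n$.

1. *Convection-diffusion.* Let $A=\operatorname{tridiag}(-1-\sigma h/2,\,2,\,-1+\sigma h/2)$, with $h=1/(n+1)$ and $\sigma$ bounded, as in [5, Example 5.1]. Then $f_A=2-2\cos\theta\pm i\sigma h\sin\theta$. Take $w_A=\theta^2$, and note that $h|\theta|\le\theta^2/\pi$ at the grid frequencies.

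2. *Higher order.* Let the symbol be a fixed nonnegative trigonometric polynomial whose only zero is at $0$ and has order $2s$. For $n$ larger than its degree, take $w_A=\theta^{2s}$.

3. *Fractional diffusion.* Let the symbol be $|2\sin(\theta/2)|^s$ with fixed $0<s<2$. Its coefficients sum to zero and satisfy $-a_k\asymp|k|^{-1-s}$ for $k\ne0$. Hence
$$f_A(\theta)=2\sum_{k\ge n}|a_k|+2\sum_{0<k<n}|a_k|(1-\cos k\theta)\asymp n^{-s}+|\theta|^s,$$
and we take $w_A=\theta^s$.

Nonnegative combinations of $K$-regular matrices and the identity are again $K$-regular. The choice $B=0$ is also allowed, so Corollary 4.5 applies to the original CSCS method [10] for $K$-regular Toeplitz systems.

For the Poisson equation the logarithm cannot be removed. Part (ii) below adapts the potential-theoretic estimate behind Zolotarev's problem for ADI.

**Theorem 5.2.** *Let $A=B=\operatorname{tridiag}(-1,2,-1)$ have sufficiently large order $n$.*

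*(i) For every $\gamma>0$ and $k\ge1$, $\ \|M_\gamma^k\|_T\ge1-9k/n$.*

*(ii) There is an absolute constant $C_2$ such that, for $k\le\sqrt n$ and any positive shifts,*
$$\|M_{\gamma_k}\cdots M_{\gamma_1}\|_T\ge\exp(-C_2k/\log n).$$

*Proof.* Here $H=T/2-Z$ and $V=T/2+Z$. The matrix $Z$ has rank at most $4n$ and annihilates vectors that vanish on the edge of the grid. The eigenvalues of $T$ are
$$x_{ij}=4\sin^2\frac{i\pi}{2n+2}+4\sin^2\frac{j\pi}{2n+2},\qquad1\le i,j\le n .$$

(i) Summing (3.2) over $k$ steps gives
$$|\langle T(I-M_\gamma^k)e,e\rangle|\le2k\gamma\,\|(\gamma+H)^{-1}Te\|\,\|(\gamma+V)^{-1}Te\| .$$
If $e$ is an eigenvector for $x_{11}$, the right side is at most $(2kx_{11}/\gamma)\|e\|_T^2$. If $e$ is an interior coordinate vector, then $Te=2He=2Ve$ and $\|e\|_T^2=4$, so it is at most $2k\gamma\|e\|_T^2$. Finally,
$$2\min(\gamma,x_{11}/\gamma)\le2\sqrt{x_{11}}\le9/n .$$

(ii) Put $r(x)=\prod_l(2\gamma_l-x)/(2\gamma_l+x)$. Each of the four factors of $M_\gamma$ differs from the corresponding function of $T/2$ by a matrix of rank at most $4n$. The product therefore differs from $r(T)^2$ by a matrix of rank at most $16n^{3/2}$.

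It suffices to find more than $16n^{3/2}$ eigenvalues with $-\log|r(x_{ij})|\lesssim k/\log n$. The span of their eigenvectors then contains a nonzero vector on which the two matrices agree.

Consider the squares
$$I_s=\{(i,j):2^s\le i,j<2^{s+1}\},\qquad n^{7/8}\le2^s\le n/4 .$$
On $I_s$ we have $x_{ij}\asymp4^s/n^2$ and $\log(x_{i,j+1}/x_{ij})\gtrsim2^{-s}$. For each $i$ and each shift $\gamma_l$, discard the nearest $x_{ij}$ on each side of $2\gamma_l$. This removes at most $2k2^s\le4^s/4$ pairs from $I_s$.

The function $\varphi(x)=\log|(1+x)/(1-x)|$ is monotone on each side of $1$. So the sum of $\varphi(x_{ij}/2\gamma_l)$ over the retained $j$ is $\lesssim2^s\int\varphi(x/2\gamma_l)\,dx/x$, where the integral is over the range of $x_{ij}$ on $I_s$. These ranges have bounded overlap. Thus
$$\sum_s4^{-s}\sum_{\text{retained }(i,j)\in I_s}-\log|r(x_{ij})|\lesssim k\int_0^\infty\varphi(x)\frac{dx}x\lesssim k .$$
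There are $\gtrsim\log n$ values of $s$, so one of the outer terms is $\lesssim k/\log n$. For that $s$, Markov's inequality leaves at least $4^s/2\ge n^{7/4}/2$ suitable eigenvalues. ∎

The convergence theorem of [5] needs only positivity of the splitting factors. That hypothesis alone permits no acceleration. The argument below belongs to the tradition of Chebyshev lower bounds for proximal methods [16]. The task here is to realize the bad instance by a Toeplitz splitting.

**Theorem 5.3.** *Let $0<\tau<1$ and $k\ge1$. For all sufficiently large $n$ divisible by 4, there are Hermitian Toeplitz matrices $A$, of order $n$, and $B$ with the following properties. All four splitting factors are positive definite, $H$ and $V$ have spectrum $\{\tau,1+\tau\}$, and for all positive shifts*
$$\rho(M_{\gamma_k}\cdots M_{\gamma_1})\ge\tfrac14\sigma_\star^k,\qquad\sigma_\star=\big(\sqrt{1+\tau}-\sqrt\tau\big)^4 .$$

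The number $\sigma_\star$ is exactly the upper bound of [5, Theorems 4.1 and 4.3] for the fixed shift $\sqrt{\tau(1+\tau)}$.

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the circulant and skew-circulant eigenvectors, respectively, with frequency in $[\pi/2,3\pi/2)$. Both have rank $n/2$ and diagonal $1/2$. Take $A=\tau+P+Q$ and $B=\tau I_m$. Then $H$ and $V$ are direct sums of copies of $\tau+P$ and $\tau+Q$.

*The principal angles.* Up to diagonal unitary factors, the inner products between the Fourier bases of $\operatorname{ran}P$ and $\ker Q$ form the symmetric contraction
$$X_n=\left(\frac1{n\sin\big((r+s+\frac12)\pi/n\big)}\right)_{0\le r,s<n/2}.$$
Extend $X_n$ by zeros. Its columns converge in $\ell^2$, so $X_n$ converges strongly to $\big(1/(\pi(r+s+\frac12))\big)_{r,s\ge0}$.

This limit is a Hilbert–Schmidt perturbation of $\pi^{-1}\big(1/(r+s+1)\big)_{r,s\ge0}$, which has spectrum $[0,1]$ by Magnus's theorem [7]. By Weyl's theorem the limit has essential spectrum $[0,1]$. Under strong convergence of self-adjoint operators, every spectral point of the limit is a limit of spectral points. Hence the eigenvalues $x$ of $X_n$ become dense in $[0,1]$. So do the cosines $c=\sqrt{1-x^2}\in(0,1)$ of the principal angles between $\operatorname{ran}P$ and $\operatorname{ran}Q$.

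*The trace polynomial.* For each such $c$, there is an invariant plane on which, in a suitable basis,
$$P=\begin{pmatrix}1&c\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&0\\c&1\end{pmatrix}.$$
Use these idempotents to define the product $E(c)$ of the $k$ iteration matrices for every real $c$. The determinant of $E(c)$ is nonnegative and independent of $c$.

Functions of an idempotent are affine in it. Thus $E(c)$ is a fixed linear combination of words in $P,Q$ with at most $k$ letters $P$. Since $\operatorname{tr}(PQ)^j=c^{2j}$, its trace is an even polynomial of degree at most $2k$.

Let $\rho$ be the spectral radius in the statement. At all the cosines above, $|\operatorname{tr}E(c)|\le2\rho$. For $n$ large in terms of $k$, Markov's inequality for polynomials gives $|\operatorname{tr}E(c)|\le4\rho$ on $[-1,1]$.

At $c_*=1+2\tau$ the matrix $2\tau+P+Q$ is singular. By (3.2), $E(c_*)$ then has the eigenvalue $1$. Chebyshev's growth inequality gives
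$$1\le1+\det E(c_*)=\operatorname{tr}E(c_*)\le4\rho\Big(c_*+\sqrt{c_*^2-1}\Big)^{2k}=4\rho\,\sigma_\star^{-k}.\qquad∎$$

**Remark 5.4.** In this example $A$ satisfies every condition of Definition 2.1 with $K=3$, except doubling. Its profile is $\tau$ on $[0,\pi/2]$ and $1$ beyond. Thus the doubling condition cannot be dropped from Corollary 4.5.

## 6. Conclusions

For Toeplitz coefficients with sectorial eigenvalues and nondecreasing doubling profiles, varying the shift gives CSCS a logarithmic iteration count. This order is optimal for the Poisson equation. For general positive definite splitting factors, the fixed shift of [5] is already optimal in the worst case, up to a factor of 4 in the bound.

The values of $q$ and $p$ supplied by the proof are large, and we have not tested practical choices. We have also not decided whether the upward half of the cycle is necessary, or treated symbols with several zeros.

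## Appendix A. Proof of Lemma 2.2

The construction uses displaced kernels with vanishing moments, as in extension theorems for Lipschitz domains [13]. Here the domain is a checkerboard.

**The checkerboard.** Divide $\mathbb G=\mathbb Z_{2n}\times\mathbb Z_{2m}$ into four $n\times m$ cells, and let $\Omega$ be the union of the two diagonal cells. Given $y$, let $v$ equal $y/\sqrt2$ on each cell of $\Omega$ and $0$ elsewhere. This identifies $\mathbb C^{mn}$ with the functions supported in $\Omega$ and invariant under translation by $(n,m)$.

The unitary Fourier coefficient $\hat v(\xi)$ is $\langle y,v_\xi\rangle/\sqrt2$ if $j\equiv k\pmod2$, and is zero otherwise. Hence $\|y\|_g=\|v\|_g$, where we put $\|u\|_g=\|g\hat u\|$ for any function $u$ on $\mathbb G$.

For $\lambda<\mu$, part (i) holds with $y_0=0$. So let $\lambda\ge\mu$, and put
$$a=\log_2K,\quad r=\lceil4a\rceil,\quad s=r^2+r,\quad n_0=6s,\quad g=(1+w/\lambda)^{-2}.$$

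**Length scales.** Let $\ell_1$ be the largest integer in $[1,n/(6s)]$ with $w_A(1/\ell_1)\ge\lambda/2$, or $0$ if there is none. Define $\ell_2$ in the same way from $w_B$ and $m$. Maximality, doubling and $w_A(1/n)\le\lambda$ give $w_A(1/(\ell_1+1))\lesssim\lambda$. Therefore
$$\min(1,\ell_1|\xi_1|)^a\lesssim w_A(|\xi_1|)/\lambda\lesssim(1+\ell_1|\xi_1|)^a, \tag{A.1}$$
and likewise in the second variable.

Let $\mathcal B=[-\ell_1,\ell_1]\times[-\ell_2,\ell_2]$, and write $\nu\ell=(\nu_1\ell_1,\nu_2\ell_2)$ for $\nu\in\mathbb Z^2$. Since $6s\ell_1\le n$ and $6s\ell_2\le m$, the following holds in each coordinate, and hence in $\mathbb G$:

$(*)$ If $x+d\mathcal B$ meets a cell, then $x+\nu\ell+2s\mathcal B$ lies in that cell for some $\nu$ with $|\nu_i|\le d+2s+1$.

Only $d\lesssim1$ will occur.

**Kernels.** Let $\phi$ be the $r$-fold convolution of the uniform probability distribution on $\{0,\dots,\ell_1\}\times\{0,\dots,\ell_2\}$, and let $\tilde\phi(\xi)=\sum_x\phi(x)e^{-ix\cdot\xi}$. Let $P_j$ be the Taylor polynomial of $z^{-j}$ at $1$, of degree less than $r$. Define the kernel $\chi_\nu$ by
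$$\tilde\chi_\nu=\big(1-(1-\tilde\phi)^r\big)\,z_1^{\nu_1}P_{\nu_1}(z_1)\,z_2^{\nu_2}P_{\nu_2}(z_2),\qquad z_j=e^{-i\ell_j\xi_j}.$$
It is supported in $\nu\ell+s\mathcal B$. For bounded $\nu$ we have
$$|\tilde\chi_\nu|\lesssim\prod_j(1+\ell_j|\xi_j|)^{-r},\qquad|1-\tilde\chi_\nu|\lesssim\sum_j\min(1,\ell_j|\xi_j|)^r .$$
By (A.1),
$$|\tilde\chi_\nu|\lesssim g^2,\qquad|1-\tilde\chi_\nu|\lesssim\min(1,w/\lambda)^4. \tag{A.2}$$

**Cutoffs.** For $S\subset\mathbb G$ let $\eta_S=\phi*1_S$, which is supported in $S+r\mathcal B$. We claim that multiplication by $\eta_S$ is bounded in $\|\cdot\|_g$, uniformly in $S$.

For $k\le r$, the $k$th difference of $\eta_S$ in the first variable is $O((\ell_1+1)^{-k})$. By Leibniz's rule, multiplication is bounded for the weights $1$ and $b^r$, where $b=1+\ell_1|\xi_1|$. Splitting a function at $b=2^k$ shows that it is bounded for each weight $\min(1,b/2^k)^r$, $k\ge0$.

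Now $(1+w_A(|\xi_1|)/\lambda)^2\asymp\psi(b)$, where
$$\psi(b)=\Big(1+\lambda^{-1}w_A\big(b/(\ell_1+1)\big)\Big)^2 .$$
This function is nondecreasing and satisfies $\psi(2b)\le2^{r-1}\psi(b)$. Hence
$$\psi(b)^2\asymp\psi(1)^2+\sum_{k\ge1}\big(\psi(2^k)^2-\psi(2^{k-1})^2\big)\min(1,b/2^k)^{2r},$$
and multiplication is bounded for the weight $\psi(b)$. Adding the same estimate in the second variable gives boundedness for $1/g$. Duality proves the claim.

**An estimate near $\Omega^c$.** Suppose that $x+d\mathcal B$ meets $\Omega^c$ for every $x\in S$, with $d\lesssim1$. Then
$$\|\eta_Sv\|_g\lesssim\|v\|_{t(w/\lambda)^2}. \tag{A.3}$$
Indeed, by $(*)$ we can divide $S$ into boundedly many sets $S_\nu$ with $S_\nu-\nu\ell+2s\mathcal B\subset\Omega^c$. On the support of $\eta_{S_\nu}$, the convolution $\chi_\nu*v$ samples only $\Omega^c$, so it vanishes. Thus
$$\eta_{S_\nu}v=\eta_{S_\nu}(v-\chi_\nu*v).$$
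The cutoff bound and (A.2) give (A.3).

**Proof of (ii).** Take $\lambda=\mu$. One of $w_A(1/n)$ and $w_B(1/m)$ is at least $\mu/2$, say the first. Then $\ell_1=\lfloor n/(6s)\rfloor$, so $x+12s\mathcal B$ meets $\Omega^c$ for every $x$. Apply (A.3) with $S=\mathbb G$, for which $\eta_S=1$.

**Proof of (i).** Put $h=t(\Lambda/\lambda)^2$. Since $\lambda\ge\mu$, we have $t(w/\lambda)^2\lesssim h\lesssim g$.

Divide $\mathbb G$ into $S_{\rm in}$, $S_{\rm out}$ and $S_{\rm bd}$, according as $x+2s\mathcal B$ lies in $\Omega$, lies in $\Omega^c$, or meets both. Then $\eta_{S_{\rm out}}v=0$. By $(*)$, divide $S_{\rm bd}$ into boundedly many sets $S^\nu$ with $S^\nu+\nu\ell+2s\mathcal B\subset\Omega$.

Put $u_\nu=\eta_{S^\nu}v$ and $u_{\rm in}=\eta_{S_{\rm in}}v=v-\sum_\nu u_\nu$. By (A.3), each of these functions has $\|\cdot\|_h$-norm $\lesssim\|v\|_h$. The function
$$v_0=\chi_0*u_{\rm in}+\sum_\nu\chi_\nu*u_\nu$$
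is supported in $\Omega$. By (A.2),
$$(\Lambda/\lambda)^2|\tilde\chi_\nu|\lesssim h,\qquad(\lambda/\Lambda)^2|1-\tilde\chi_\nu|\lesssim h .$$
It follows that
$$\|v_0\|_{(\Lambda/\lambda)^2}+\|v-v_0\|_{(\lambda/\Lambda)^2}\lesssim\|v\|_h .$$
Averaging $v_0$ with its translate by $(n,m)$ increases neither term, and produces the required vector $y_0$. ∎
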